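# Exploring actions with several linear effects

Claude

*Autonomous unpublished manuscript*

## Abstract

An action with one linear effect can be learned efficiently in the KWIK (Knows What It Knows) framework, and so can the probabilities of several known effects. This paper shows that the two guarantees cannot be combined. We construct actions with $O(n^3)$ linear effects over $n$ Boolean attributes that force a KWIK learner to abstain on almost all $2^n$ states, even when the effect probabilities are known. With $O(n^5)$ effects this holds at constant accuracy, and every reinforcement-learning agent needs exponentially many episodes. We also give two algorithms based on linear regression. The first is polynomial for each fixed number of effects. The second shows that the construction is nearly optimal in the range of the attribute. For up to $R^2$ equally likely effects with values in $\{0,\dots,R-1\}$, where $R\le n$, the KWIK bound for exact prediction lies between $n^{\Omega(\sqrt R)}$ and $n^{O(\sqrt{R\log R})}$.

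## 1 Introduction

Model-based reinforcement learning relies on compact descriptions of what actions do. Two of the most common are linear dynamics and short lists of stochastic effects. Walsh, Szita, Diuk and Littman [18] treat both with online linear regression in the KWIK framework [13]. They learn an unknown linear function, and they learn the probabilities of known effects even when an observation does not reveal which effect occurred. They leave the learning of the effects themselves to future work, citing computational hardness.

We ask what happens when their two models meet. Suppose an action chooses at random among $k$ unknown effects, each a linear function of the state. Can it be KWIK-learned with a number of samples polynomial in $k$ and the number $n$ of attributes? There are reasons to expect so. The action has $O(nk)$ parameters, each effect alone is easy to learn, and every observation is the exact value of some effect. The usual exponential lower bounds use functions, such as conjunctions, that are constant away from one input. A nonconstant linear function changes throughout the state space.

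Our main contribution is a negative answer that holds regardless of computation. Polynomially many linear effects can trade values so that the outcome is exactly uniform at every Boolean state but one. With $k$ effects, this gives a lower bound of $\sum_{i\le r}\binom ni$ abstentions for $r=\Theta(k^{1/3})$. We complement it with an $n^{O(k)}$ algorithm and with an algorithm for attributes of bounded range. As a function of the range $R$, the upper and lower exponents agree up to a factor $O(\sqrt{\log R})$. As a function of $k$, a gap between $k^{1/3}$ and $k$ remains.

## 2 Stochastic Linear Effects

A state is a vector $x\in\mathbb Z^n$. An action is a list $[(f_1,p_1),\dots,(f_k,p_k)]$, where each *effect* $f_j$ is an affine function with integer coefficients and the $p_j\ge0$ sum to one. Attributes and coefficients are at most $M$ in absolute value. The action draws $j$ with probability $p_j$ and sets one attribute to $f_j(x)$. The index $j$ is not observed, so the outcome has distribution
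$$P_x(y)=\sum_{j:\,f_j(x)=y}p_j .$$
As in [18], effects that agree at $x$ form an equivalence class whose probabilities add.

At each timestep an adversary presents a state, which may depend on the history. The learner either predicts $P_x$, or returns $\perp$ and observes a sample from $P_x$. It is *$(\epsilon,\delta)$-accurate* if, for every action and adversary, with probability at least $1-\delta$ all its predictions are within $\epsilon$ in total variation distance (TV). Its cost is the number of $\perp$s.

For $z\in\{0,1\}^r$, write $|z|=\sum_i z_i$. Let $\mathcal U_R$ be the uniform distribution on $\{0,\dots,R-1\}$.

### 2.1 A Construction That Hides One State

Consider the two equally likely effects $z_1+z_2-1$ and $2-z_1-z_2$. At each of the three states $z\neq0$, the outcome is uniform on $\{0,1\}$. At $z=0$ it is uniform on $\{-1,2\}$. Nothing observed at the first three states warns the learner about the fourth.

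We want the same behavior with $r$ bits. Effects that depend only on $|z|$ cannot achieve it for $r\ge3$. Unless all those of positive probability are constant, their second moment is strictly convex in $|z|$, so it cannot be the same at $|z|=1,2,3$.

Our construction therefore has two parts. First, we complete the functions $b+t|z|$ with other affine functions so that together they always output a permutation of $\{0,\dots,R-1\}$. Then we shift probability among the functions $b+t|z|$ in a way that cancels whenever $1\le|z|\le r$.

**Theorem 2.1** *For every $r\ge1$ there is an action whose effects map $\{0,1\}^r$ into $\{0,\dots,R-1\}$ and which has $P_z=\mathcal U_R$ for all $z\ne0$. It can be chosen to satisfy either of the following.*

*(a) It has $k=96r^3$ effects and $R=24r^2$. Its probabilities are multiples of $1/K$ for $K=384r^4$, and $\mathrm{TV}(P_0,\mathcal U_R)\ge1/K$.*

*(b) It has $k\le8000r^5$ effects and $R\le400r^3$. For some prime $q>10$ dividing $R$, the distribution $P_0$ gives probability at least $0.9$ to the multiples of $q$. In particular, $\mathrm{TV}(P_0,\mathcal U_R)>0.8$.*

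### 2.2 Proof of Theorem 2.1

We begin with the permutations.

**Lemma 2.2** *Let $t\ge0$ and $R>rt$ be integers. There are affine functions $f_{t,0},\dots,f_{t,R-1}$ with integer coefficients such that $b\mapsto f_{t,b}(z)$ permutes $\{0,\dots,R-1\}$ for every $z\in\{0,1\}^r$, and $f_{t,b}(z)=b+t|z|$ whenever $b<R-rt$.*

*Proof.* Put $R_i=R-it$, and place token $b$ at position $b$ for $0\le b<R$. We perform $r$ steps. Before step $i$, the tokens $b<R_{i-1}$ will occupy the consecutive positions $b+t(z_1+\dots+z_{i-1})$.

If $z_i=0$, do nothing. If $z_i=1$, rotate this block by moving its first $R_i$ tokens right by $t$ and its last $t$ tokens left by $R_i$. In either case the last $t$ tokens never move again, and the others satisfy the invariant for step $i+1$.

Every step permutes the positions. The final position of token $b$ is
$$f_{t,b}(z)=\begin{cases}b+t|z| & \text{if } b<R_r,\\ b+t(z_1+\dots+z_{i-1})-R_iz_i & \text{if } R_i\le b<R_{i-1},\end{cases}$$
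which is affine in $z$. ∎

For example, $r=2$, $t=1$ and $R=3$ give the functions $z_1+z_2$, $\;1+z_1-z_2$ and $2-2z_1$.

For a finitely supported $g:\mathbb Z^2\to\mathbb R$ and an integer $m$, define the projection
$$(\pi_mg)(y)=\sum_{(t,b):\,b+tm=y}g(t,b).$$
Fix $T$ with $rT<R$ and a distribution $\mu$ on $\{0,\dots,T-1\}$. Suppose that $g$ satisfies three conditions:

1. It is supported on $0\le t<T$ and $0\le b<R-rT$.
2. $g(t,b)\ge-\mu(t)/R$ on this region.
3. $\pi_mg=0$ for $m=1,\dots,r$.

For $0\le t<T$ and $0\le b<R$, give the effect $f_{t,b}$ probability $\mu(t)/R+g(t,b)$. These numbers are nonnegative by condition 2. They sum to one because condition 3 forces $\sum g=0$.

By Lemma 2.2, the terms $\mu(t)/R$ contribute exactly $\mathcal U_R$ at every state. By condition 1, $g$ alters only the probabilities of effects of the form $b+t|z|$. Hence this action has $TR$ effects and
$$P_z=\mathcal U_R+\pi_{|z|}\,g. \tag{1}$$
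Condition 3 now gives $P_z=\mathcal U_R$ for all $z\neq0$. It remains to find $g$ with $\pi_0g$ large enough.

**Part (a).** Functions with vanishing projections are called switching components in discrete tomography. We find one by pigeonhole, as Alpers and Larman do [2].

Let $T=4r$ and $L=rT$. Consider arrays indexed by $0\le t<T$ and $0\le b<L$, with entries in $\{0,\dots,T\}$. There are $(T+1)^{4rL}$ of them. Each projection $\pi_1,\dots,\pi_r$ is supported in $[0,2L)$ and takes values in $\{0,\dots,T^2\}$. So the number of possible lists of projections is at most
$$(T^2+1)^{2rL}<(T+1)^{4rL}.$$
Subtracting two arrays with the same list gives a nonzero integer array $G$ with $|G|\le T$ and $\pi_1G=\dots=\pi_rG=0$.

We must also ensure $\pi_0G\ne0$. View $\sum G(t,b)X^tw^b$ as a nonzero polynomial in $X$ over $\mathbb Q(w)$. Its degree is less than $T$, and $\pi_mG=0$ exactly when $w^m$ is a root. So there is a least $u\ge0$ with $\pi_{-u}G\ne0$, and $u<T$.

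Move the entry at $(t,b)$ to $(t,\,b-ut+T^2)$, and call the result $G'$. Then $\pi_mG'$ is a translate of $\pi_{m-u}G$. It vanishes for $1\le m\le r$ and is nonzero for $m=0$. The support of $G'$ satisfies $0\le b<L+T^2=20r^2$.

Take $R=24r^2$, uniform $\mu$, and $g=G'/K$, where $K=T^2R=384r^4$. Conditions 1–3 hold, and the probabilities are $(T+G'(t,b))/K$. The vector $\pi_0G'$ is integral, nonzero and sums to zero, so its $\ell_1$ norm is at least 2. Equation (1) gives $\mathrm{TV}(P_0,\mathcal U_R)\ge1/K$.

**Part (b).** Here we adapt the classical construction of switching components by convolution along each direction (see [11]). Choose a prime $q$ with $10r<q<20r$, and set $T=qr$, $W=qr^2$ and $R=20W$.

Draw $A_1,\dots,A_r$ uniformly from $\{0,\dots,q-1\}$ and $S$ uniformly from $\{W,\dots,19W-1\}$, all independently. Put
$$t=\sum_{i=1}^rA_i,\qquad b=S-\sum_{i=1}^r iA_i .$$
Let $\mu$ be the law of $t$ and $h$ the law of $(t,b)$. Let $h'$ be the law of $(t,b)$ given that $q$ divides $b$. Define $g=0.9(h'-h)$.

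Condition 1 holds because $t<T$ and $0\le b<19W=R-rT$. Condition 2 holds because $S$ is uniform on $0.9R$ values, so that $h(t,b)\le\mu(t)/(0.9R)$.

For condition 3, fix $m\in\{1,\dots,r\}$. The variable
$$b+tm=S+\sum_i(m-i)A_i$$
does not involve $A_m$. Given $S$ and all the other $A_i$, the residue of $b$ modulo $q$ is uniform, since $m$ is invertible modulo $q$. Thus the event $q\mid b$ has probability $1/q$ and is independent of $b+tm$. This says that $\pi_mh'=\pi_mh$.

By (1), $P_0$ gives the multiples of $q$ probability $1/q+0.9(1-1/q)\ge0.9$, whereas $\mathcal U_R$ gives them $1/q<0.1$. The number of effects is $TR=20q^2r^3\le8000r^5$. ∎

## 3 Lower Bounds

The hidden state can be moved anywhere by an affine change of variables. Since all other states have the same outcome distribution, they reveal nothing about its location. We apply this first to prediction and then to control. In both applications the states are Boolean and the coefficients are at most $R\le k$ in absolute value.

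### 3.1 Application 1: KWIK Learning

**Theorem 3.1** *Let $r\ge1$ and $M\ge k$. Suppose that either*

*(a) $k\ge96r^3$ and $\epsilon<1/(768r^4)$, or*

*(b) $k\ge8000r^5$ and $\epsilon\le0.4$.*

*Then there are an action with $k$ effects and a fixed sequence of states in $\{0,1\}^n$ on which every $(\epsilon,\delta)$-accurate learner returns at least*
$$(1-2\delta)\sum_{i\le r}\binom ni$$
*$\perp$s in expectation. This holds even if the learner knows the effect probabilities and is shown all of $P_x$ after responding to $x$.*

*Proof.* Take the corresponding action from Theorem 2.1, padded with effects of probability zero if necessary. The *null action* keeps its probabilities and replaces each $f_j$ by the constant $f_j(1,\dots,1)$. Its outcome distribution is $\mathcal U_R$ everywhere. Present all states of Hamming weight at most $r$, in order of nondecreasing weight.

Fix a presented state $x^*$, with ones in positions $i_1,\dots,i_s$. Define an alternative action by substituting $z_a=1-x_{i_a}$ for $a\le s$ and $z_a=0$ for $a>s$. Then $z=0$ at $x^*$. Every earlier state has a zero in one of the positions $i_a$, so $z\ne0$ there.

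The learner's response at $x^*$ therefore has the same distribution under the null and alternative actions. Their outcome distributions at $x^*$ are more than $2\epsilon$ apart, so any prediction is inaccurate for at least one of them. The learner can thus predict with probability at most $2\delta$. Summing over $x^*$ under the null action proves the claim. ∎

For $r=n$ the sum is $2^n$. So $96n^3$ linear effects suffice to rule out essentially all generalization between Boolean states.

### 3.2 Application 2: Exploration in a Compact MDP

An agent need not learn its model in the KWIK sense, so a lower bound for control needs its own argument. Take the action of Theorem 2.1(b) with $r=n$. For $x^*\in\{0,1\}^n$, substitute $z_i=x_i$ if $x_i^*=0$ and $z_i=1-x_i$ otherwise.

An episode has $n+1$ steps. At step $i\le n$, the agent sets $x_i$ using one of two known deterministic actions. At the last step the stochastic action is applied, and the reward is 1 if $q$ divides the outcome and 0 otherwise. This MDP has a description of size polynomial in $n$, and only the effects are unknown.

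**Theorem 3.2** *For every $x^*$, the optimal expected reward per episode is at least $0.9$. For every agent and $n\ge4$, there is an $x^*$ for which its expected average reward over the first $\lfloor2^n/10\rfloor$ episodes is at most $0.2$.*

*Proof.* Choosing $x^*$ earns at least $0.9$ in expectation, and any other choice earns $1/q<0.1$.

Draw $x^*$ uniformly. Until the agent first chooses $x^*$, its run can be coupled with a run in which all outcomes are uniform. That run is independent of $x^*$. So the probability of choosing $x^*$ in any of the first $\lfloor 2^n/10\rfloor$ episodes is at most $0.1$. Each of these episodes has expected reward at most $0.2$, and some fixed $x^*$ does no better than this average. ∎

In particular, no agent for this class has an episodic guarantee of the PAC-compact-MDP kind defined in [18].

## 4 Learning Linear Effects

We now turn to upper bounds. Following [18], we use a KWIK linear regression learner as a building block. Our inputs depend on earlier noise and our responses may be slightly biased, so we use the following standard variant.

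**Lemma 4.1** *Let $D,C\ge1$ and $0<\rho,\delta<1$. Suppose that inputs $\psi\in\mathbb R^D$ are chosen adaptively and that $\|\psi\|,\|\theta\|\le C$ for an unknown $\theta$. There are a learner and an integer*
$$\rho^{-2}\le N=O\!\left(\frac{D^2}{\rho^2}\log^2\frac{2DC}{\rho\delta}\right)$$
*with the following properties. If the learner is updated only on inputs where it abstains, it receives fewer than $N$ updates. If also each response lies in $[0,1]$ and has conditional mean within $N^{-1/2}$ of $\theta^T\psi$, then with probability at least $1-\delta$ all its predictions are within $\rho$ of $\theta^T\psi$.*

*Proof.* Rescale so that $\|\theta\|\le1$ and $\|\psi\|\le C^2$. Put
$$\Gamma=D\ln(1+NC^4),\qquad \alpha=\frac{\rho}{2+\sqrt{\Gamma+\ln(1/\delta)}},$$
where $N$ is the least positive integer with $N>2\Gamma/\alpha^2$. This $N$ has the stated size.

Given updates $(\psi_s,o_s)$, let $V=I+\sum_s\psi_s\psi_s^T$ and $\widehat\theta=V^{-1}\sum_s\psi_so_s$. Predict $\widehat\theta^T\psi$ if $\|\psi\|_{V^{-1}}\le\alpha$, and abstain otherwise. Each update multiplies $\det V$ by more than $1+\alpha^2$. After $N$ updates we would have $N\alpha^2/2\le\ln\det V\le\Gamma$, a contradiction.

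Write $o_s=\theta^T\psi_s+\beta_s+\xi_s$, where $|\beta_s|\le N^{-1/2}$ and $\xi_s$ is conditionally centered and $\frac12$-sub-Gaussian. Then
$$V(\widehat\theta-\theta)=-\theta+\sum_s\psi_s\beta_s+\sum_s\psi_s\xi_s .$$
In the $V^{-1}$ norm, the first term is at most 1 and the second is at most $(\sum_s\beta_s^2)^{1/2}\le1$. By [1, Theorem 1], with probability at least $1-\delta$ the squared norm of the third is at all times at most $\frac14\ln\det V+\frac12\ln(1/\delta)$. Cauchy–Schwarz bounds every prediction error by $\rho$. ∎

### 4.1 An Algorithm for Few Effects

Our first algorithm lists the possible outcomes and then learns their probabilities. To build the list, we use an observation from the identification of switched systems [17]: every sample $(x,y)$ is a zero of $\prod_j(y-f_j(x))$.

Let $\mathcal I$ be the space of polynomials of degree at most $k$ in $(x,y)$ that vanish on the stored samples. Initially its dimension is $D=\binom{n+k+1}{k}$. Define
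$$\Lambda(x)=\{v: F(x,v)=0\text{ for all }F\in\mathcal I\}.$$
Since $\mathcal I$ always contains the product above, $\Lambda(x)\subseteq\{f_1(x),\dots,f_k(x)\}$.

A KWIK learner must also know that no likely outcome is missing from this list. Let $\phi(x)$ be the vector of monomials of degree at most $k$ in $x$. We distribute the stored states among $B$ layers and trust $\Lambda(x)$ only when every layer spans $\phi(x)$.

For the probabilities, we regress on indicators of outcomes, as Algorithm 3 of [18] does. Its features record which effects belong to an outcome, and we do not know this. We use Lagrange interpolation instead. For $v\in\Lambda(x)$, write
$$\ell_v(y)=\prod_{u\in\Lambda(x)\setminus\{v\}}\frac{y-u}{v-u}=\sum_{a<k}\ell_{v,a}\,y^a .$$
Let $\psi(x,v)$ have one coordinate $\ell_{v,a}x^e$ for each $a<k$ and each monomial $x^e$ of degree at most $a$. There are at most $D$ coordinates.

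Let $\mathcal L$ be the learner of Lemma 4.1 with $\rho=\epsilon/(2k)$, $C=((n+1)M)^{3k}$ and failure probability $\delta/2$, and let $N$ be its bound. Set
$$\eta=\frac1{k\sqrt N},\qquad B=\left\lceil\frac{2D+8\ln(2/\delta)}{\eta}\right\rceil .$$

**Algorithm 1** Linear Effect Learner

1. **initialize:** $\mathcal L$, the full space $\mathcal I$, and empty layers $S_1,\dots,S_B$
2. **for** each state $x$ **do**
3. &emsp;**if** $\phi(x)\notin\operatorname{span}\phi(S_i)$ for some $i$ **then**
4. &emsp;&emsp;return $\perp$, observe $y$, and store $x$ in the first such $S_i$
5. &emsp;&emsp;$\mathcal I:=\{F\in\mathcal I:F(x,y)=0\}$
6. &emsp;**else if** $\mathcal L$ abstains on $\psi(x,v)$ for some $v\in\Lambda(x)$ **then**
7. &emsp;&emsp;take the least such $v$, return $\perp$, and observe $y$
8. &emsp;&emsp;update $\mathcal L$ with input $\psi(x,v)$ and response $\mathbf 1[y=v]$
9. &emsp;**else** predict a distribution on $\Lambda(x)$ closest in $\ell_1$ to the answers of $\mathcal L$ (any distribution if $\Lambda(x)$ is empty)

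**Theorem 4.2** *Algorithm 1 is $(\epsilon,\delta)$-accurate. With $D=\binom{n+k+1}{k}$, its number of $\perp$s is*
$$O\!\left(\frac{D^3k^4}{\epsilon^2}\log^2\frac{2nkM}{\epsilon\delta}\right),$$
*and its time per step is polynomial in $D$, $1/\epsilon$ and $\log(2M/\delta)$.*

The theorem assumes no lower bound on the effect probabilities and no distribution on the states.

### 4.2 Proof of Theorem 4.2

Call effect $j$ *heavy* if $p_j\ge\eta$. The other effects have total probability at most $k\eta=N^{-1/2}\le\epsilon/2$. Call a stored state *incomplete* if, when it arrived, $\Lambda(x)$ missed the value of a heavy effect.

At an incomplete state, the sample falls outside $\Lambda(x)$ with conditional probability at least $\eta$, and then $\dim\mathcal I$ decreases. It can decrease fewer than $D$ times. By a Chernoff bound, the probability of ever storing $B$ incomplete states is at most
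$$\Pr[\mathrm{Bin}(B,\eta)<D]\le e^{-B\eta/8}\le\delta/2 .$$
For the accuracy analysis, we stop the run if this happens.

Until then, some layer $S_i$ contains no incomplete state. Suppose that $x$ reaches line 6, and fix a heavy $j$ and any $F\in\mathcal I$. The function $x'\mapsto F(x',f_j(x'))$ has degree at most $k$, so it is linear in $\phi(x')$. It vanishes on $S_i$, because $\mathcal I$ only shrinks over time. It therefore vanishes at $x$. Hence $\Lambda(x)$ contains the value of every heavy effect.

Let $P^H_x(v)$ be the total probability of the heavy effects that equal $v$ at $x$. On $\Lambda(x)$, the polynomial $\ell_v$ is the indicator of $v$. Thus
$$P_x^H(v)=\sum_{j\text{ heavy}}p_j\,\ell_v(f_j(x))=\sum_{a<k}\ell_{v,a}\sum_{j\text{ heavy}}p_jf_j(x)^a=\theta^T\psi(x,v), \tag{2}$$
where $\theta$ lists the coefficients of the polynomials $\sum_{j\text{ heavy}}p_jf_j^a$. This vector depends on neither $x$ nor $\Lambda(x)$.

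We next check the hypotheses of Lemma 4.1. We have $\|\theta\|_1\le\sum_{a<k}((n+1)M)^a\le C$. Members of $\Lambda(x)$ are distinct integers of magnitude at most $(n+1)M^2$, so on every run
$$\|\psi(x,v)\|_1\le(2(n+1)M^2)^k((n+1)M)^k\le C.$$
The response in line 8 has mean $P_x(v)$, which is within $N^{-1/2}$ of (2).

So, outside a further event of probability $\delta/2$, the answers used in line 9 are within $k\rho=\epsilon/2$ of $P_x^H$ in $\ell_1$. They are then within $\epsilon$ of $P_x$, and also within $\epsilon$ of some distribution on $\Lambda(x)$. The prediction is therefore within $2\epsilon$ of $P_x$ in $\ell_1$, which is $\epsilon$ in TV.

Each layer holds at most $D$ states, so there are at most $DB+N$ abstentions. Substituting the parameters gives the stated bound. Each step uses only linear algebra and integer root-finding for univariate polynomials, both on data of polynomial bit length. ∎

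### 4.3 Attributes with a Bounded Range

The action in Theorem 2.1(a) hides $r$ bits using outcomes in a range of length $O(r^2)$. We now show that this is nearly best possible when the probabilities have a common denominator of polynomial size.

We use a theorem of Borwein, Erdélyi and Kós [3]. There is an absolute constant $c$ such that a polynomial of degree at most $R$, with coefficients of modulus at most 1 and constant term $a_0\neq0$, has a zero of multiplicity at most $c\sqrt{R(1-\ln|a_0|)}$ at 1.

**Theorem 4.3** *Let $n,R\ge2$. Suppose that the effects take values in $\{0,\dots,R-1\}$ on the presented states and that all probabilities are multiples of $1/K$, with $R$ and $K$ known. Let $d=\lceil c\sqrt{R(1+\ln K)}\rceil$. There is a $(0,\delta)$-accurate learner whose number of $\perp$s is at most*
$$K^2(nR)^{O(d)}\log^2(2KM/\delta).$$

*Proof.* First, the moments of orders $1,\dots,d$ determine $P_x$. Suppose that two distinct distributions on $\{0,\dots,R-1\}$ with denominator $K$ share these moments, and let $\Delta$ be their difference. Then $\sum_v\Delta(v)w^v$ has a zero of multiplicity at least $d+1$ at 1. After division by a power of $w$, its constant term has modulus at least $1/K$. This contradicts the theorem just quoted.

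For each $a\in\{1,\dots,d\}$, run the learner of Lemma 4.1 on the monomials of degree at most $d$ in $x$, with response $(y/R)^a$. Use $C=((n+1)M)^d$, accuracy $\rho=1/(3KR^d)$ and failure probability $\delta/d$. The mean response is linear in these monomials and is a multiple of $1/(KR^a)$.

If any of these learners abstains, return $\perp$ and update those that did. Otherwise, round their answers to obtain the exact moments, and find $P_x$ by enumerating the distributions with denominator $K$. The bound follows from Lemma 4.1 with $D=\binom{n+d}{d}\le(n+1)^d$. ∎

**Corollary 4.4** *Let $24\le R\le n$ and fix $\delta<1/2$. Consider actions with a known number $K\le R^2$ of equally likely effects, not necessarily distinct, that map $\{0,1\}^n$ into $\{0,\dots,R-1\}$. The optimal worst-case number of $\perp$s for exact prediction lies between $n^{\Omega(\sqrt R)}$ and $n^{O(\sqrt{R\log R})}$.*

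*Proof.* The upper bound is Theorem 4.3 with $M=R$. For the lower bound, take $r=\lfloor\sqrt{R/24}\rfloor$ in the proof of Theorem 3.1(a). By repeating effects, each action there can be written with $384r^4\le R^2$ equally likely effects. Finally, $\binom nr\ge(n/r)^r\ge n^{r/2}$. ∎

## 5 Extensions

We now discuss which features of the model the lower bounds depend on, and what remains open.

### 5.1 Other Observations and Accuracy Measures

The actions compared in Theorem 3.1 have identical outcome distributions before the hidden state. Adding independent noise to the observations therefore leaves the proof unchanged. The theorem also holds for Wasserstein-1 distance, which is at least TV for distributions on the integers. Scaling states and coefficients into the unit ball then changes the required accuracy by only a polynomial factor.

The requirement that every prediction be accurate is essential. Consider the Bayesian predictor with a uniform prior on the integer coefficients and on the probability simplex. By the universal portfolio bound [6], its expected cumulative Kullback–Leibler error over $\tau$ fully observed steps is at most
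$$k(n+1)\ln(2M+1)+(k-1)\ln(\tau+1).$$
So polynomially many samples suffice to predict well on average, while reliable prediction and exploration can require exponentially many.

### 5.2 Future Work: The Exponent in the Number of Effects

For fixed $k$ and small $\epsilon$, we have placed the exponent of $n$ between $\Omega(k^{1/3})$ and $O(k)$. We do not know its true order. Improving our construction would require both smaller switching components and a cheaper completion than Lemma 2.2. It is also open whether $O(r^3)$ effects suffice at constant accuracy, and whether the factor $\sqrt{\log R}$ in Corollary 4.4 can be removed.

## 6 Related Work

KWIK linear regression is due to Strehl and Littman [16], and Walsh et al. [18] applied it to ambiguous effects. Deng and Juba [8] learn a constant number of unknown effects safely from offline trajectories. Their effects assign fixed values to attributes, whereas ours compute values from the state. Exponential lower bounds for exploration are known for rectified linear functions [10], where the hard instances are constant on most inputs. Here a state is hidden by cancellation among functions that are all linear. The final step of Theorem 3.1 is the usual indistinguishability argument, related to the eluder dimension [15].

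Our actions are noiseless mixtures of linear regressions. Fitting such a mixture to arbitrary data is NP-hard [19], but this gives no lower bound on samples. For Gaussian inputs there are subexponential [5] and quasi-polynomial [9] algorithms, and a recent preprint announces polynomial time [12]. Regression on powers of the response appears in [4]. These methods rely on assumptions about the input distribution. Theorem 3.1 shows that a polynomial guarantee cannot extend to reliable prediction on arbitrary inputs.

Whether a measure is determined by its projections is a classical question [7, 14], and small switching components were known [2]. By themselves they do not give our lower bound. They produce two mixtures that agree away from one state, but the common outcome distribution varies with the distance to that state and so reveals where it is. Lemma 2.2 removes this dependence at polynomial cost. To our knowledge, the resulting bounds are the first to show that unknown linear effects can make exploration exponentially hard.

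## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[2] A. Alpers and D. G. Larman. The smallest sets of points not determined by their X-rays. *Bulletin of the London Mathematical Society*, 47, 2015.

[3] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79, 1999.

[4] A. T. Chaganty and P. Liang. Spectral experts for estimating mixtures of linear regressions. *ICML*, 2013.

[5] S. Chen, J. Li, and Z. Song. Learning mixtures of linear regressions in subexponential time via Fourier moments. *STOC*, 2020.

[6] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42, 1996.

[7] J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability*, 20, 2007.

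[8] Z. Deng and B. Juba. Stochastic safe action model learning. *COLT*, PMLR 336:1715–1736, 2026.

[9] I. Diakonikolas and D. M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

[10] K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*, 2021.

[11] L. Hajdu and R. Tijdeman. Algebraic aspects of discrete tomography. *Journal für die reine und angewandte Mathematik*, 534, 2001.

[12] Learning mixtures of linear regressions in polynomial time. Preprint, arXiv:2612.50967.

[13] L. Li, M. L. Littman, and T. J. Walsh. Knows what it knows: A framework for self-aware learning. *ICML*, 2008.

[14] A. Rényi. On projections of probability distributions. *Acta Mathematica Academiae Scientiarum Hungaricae*, 3, 1952.

[15] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NIPS*, 2013.

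[16] A. L. Strehl and M. L. Littman. Online linear regression and its application to model-based reinforcement learning. *NIPS*, 2007.

[17] R. Vidal, S. Soatto, Y. Ma, and S. Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. *CDC*, 2003.

[18] T. J. Walsh, I. Szita, C. Diuk, and M. L. Littman. Exploring compact reinforcement-learning representations with linear regression. *UAI*, 2009.

[19] X. Yi, C. Caramanis, and S. Sanghavi. Alternating minimization for mixed linear regression. *ICML*, 2014.
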